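# Shot Noise as the Quantum Resource in Random Circuit Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

A random circuit seed converts Gaussian rotation angles into local expectation values for a classical generative model. A device can only estimate these values from $t$ shots, after which the angles are discarded. We ask how the complexity of the resulting distribution depends on $t$, and find that the dependence is not monotone. One shot always gives independent coins. We construct $n$-qubit seed circuits whose exact local features are classically computable, but whose single-qubit estimates are as hard to sample as factoring for every $2\le t\le n^{1-\varepsilon}$. The same circuits become easy again at $t=n^{1+\varepsilon}$. This threshold is sharp: beyond it, the single-qubit estimates of any fixed-depth seed circuit are determined in total variation by few-qubit marginals. For CZ entanglers and any angle variance, two shots can be simulated at any depth, whereas simulating three to high precision collapses the polynomial hierarchy.

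## I. Introduction

### A. Background and Motivation

An expectation value sampler feeds classical randomness into a quantum circuit and outputs a vector of expectation values [2, 3]. Hirviniemi, Basheer and Cope [1] proposed an untrained version as the random seed of a classical generative model. Their circuits alternate Gaussian $X$ rotations with CZ layers, and they prove that local features avoid mode collapse even when the CZ layers are replaced by arbitrary diagonal unitaries.

The case for such a seed has rested on the difficulty of computing its expectation values. This is a demanding requirement, since observables of many random circuits can be estimated classically [4]. Shot noise is treated as an approximation error in [3]. In [1] it is regarded as Gaussian noise that a classical machine could supply.

Sampling hardness does not obviously help either, as noted in [3]. The standard results concern a known circuit [5, 6], or release the random input together with the sample [7]. A seed circuit hides its angles, so they act as noise of constant strength on every qubit in every layer. For a related model, Płodzień [8] observes that only this latent average matters in single-shot operation, and leaves its complexity open.

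There is, however, a difference between hidden angles and ordinary noise: all shots behind one feature vector share the same angles. We therefore ask **how many shots per seed make the output quantum**. For general diagonal entanglers, the shot noise can carry hard information that is absent from the local features, in a window that opens at two shots and closes at about $n$. For CZ entanglers, hardness begins at exactly three shots.

Several ingredients come from earlier work. Our blocks adapt the repetition encoding of [6], and comparing shots is an instance of relational encoding [11]. Generators with easy individual moments that cannot be matched simultaneously appear in [7], as does a control register like ours. Averages of two-copy rotations are known to be Clifford mixtures for sufficiently wide angle distributions [9], a condition that fails for Gaussian variance below $1.2$. Our two-shot algorithm needs no such condition, and uses the degree reduction familiar from Bell sampling [10]. The three-shot result builds on magic state distillation [13–15], and the closing of the window is proved by Lindeberg replacement [17].

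Section II defines the model. Section III locates the hard window, Section IV treats CZ gates, and Section V discusses limitations. The longer proofs are in the appendices.

## II. Model Structure

### A. Model Outline

A *seed circuit* [1] on $n$ qubits is

$$U(\gamma)=R_Y(\gamma_{L+2})R_X(\gamma_{L+1})\,D_LR_X(\gamma_L)\cdots D_1R_X(\gamma_1),$$

where $R_P(\gamma_l)=\bigotimes_j e^{-i\gamma_{l,j}P/2}$. The angles are independent $\mathcal N(0,\tau^2)$ variables, and $\tau^2>0$ is a fixed rational. The entanglers $D_l$ are fixed diagonal unitaries. In computational statements they are specified by classical circuits for their phases, so a quantum computer with work qubits can apply them efficiently. We write $\rho(\gamma)$ for the state $U(\gamma)|0^n\rangle$ and $\rho_S(\gamma)$ for its marginal on $S$.

**Definition 1.** Draw $\gamma$ once, measure $t$ copies of $\rho(\gamma)$ in the computational basis, and discard $\gamma$. The outcomes $y^1,\dots,y^t$ form the *record*. We denote by $F_t$ the law of the estimated feature vector

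$$\hat Z_j=\frac1t\sum_{s=1}^t(-1)^{y^s_j},\qquad j=1,\dots,n.$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\tau$, and on $L$ when $L$ is fixed.

### B. One Shot per Seed

Reversing the signs of $\gamma_{1,j},\dots,\gamma_{l,j}$ conjugates the state just before $D_l$ by $Z_j$, and preserves the angle distribution. Calling this state $\sigma_l$, we obtain

$$\big[\,\mathbb E\,\sigma_l^{\otimes t},\ Z_j^{\otimes t}\,\big]=0\quad\text{for all } j. \tag{1}$$

For $t=1$ the averaged state is diagonal, so the entanglers have no effect on it. Hence $F_1$ consists of independent signs of mean $e^{-(L+2)\tau^2/2}$, as also follows from the moment formula in [1]. Any hardness must come from correlations between shots.

## III. Hardness from Shot Noise

### A. Opening the Window

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $L\ge1$. Given an odd $\ell$-bit integer $N$ with at least two distinct prime factors, one can construct in randomized polynomial time a depth-$L$ seed circuit on $n=\mathrm{poly}(\ell)$ qubits with the following properties.*

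*(a) For every $2\le t\le n^{1-\varepsilon}$, a classical polynomial-time algorithm finds a nontrivial factor of $N$ from one sample of $F_t$, with probability $1-e^{-\Omega(\ell)}$ over the construction and the sample.*

*(b) There are states $\tilde\rho_S(\gamma)$, depending on $N$ only through $\ell$, whose Pauli expectations are computable in polynomial time and which satisfy*
$$\mathbb E_\gamma\max_{|S|\le\ell}\|\rho_S(\gamma)-\tilde\rho_S(\gamma)\|_1\le e^{-\Omega(\ell)}.$$

*(c) For $n^{1+\varepsilon}\le t\le\mathrm{poly}(n)$, the law $F_t$ can be sampled classically in polynomial time to total variation distance $n^{-\Omega(1)}$.*

Inside the window, even a classical sampler with total variation error $0.99$ would factor integers. Yet the exact local features contain essentially no information about $N$.

The construction lets the entangler act on the parities of large blocks of qubits. Each block then behaves as a noiseless logical qubit. Its outcome cannot be read without the angles, but a change of outcome between shots can be detected. We arrange that about one shot in $t$ runs order finding while the others stay idle. The active shot is visible in how often a qubit returns $0$ in all $t$ shots, an event of probability $\Theta(1/t)$. Blocks slightly larger than $t$ therefore suffice.

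### B. Closing the Window

No other choice of entanglers can hide information from the local features for substantially longer.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $L$, and let $r=\lceil16/\varepsilon\rceil$. For any two depth-$L$ seed circuits on $n$ qubits and any $t\ge n^{1+\varepsilon}$,*

$$d_{\rm TV}(F_t,F_t')\le t\;\mathbb E_\gamma\max_{|S|\le r}\|\rho_S(\gamma)-\rho'_S(\gamma)\|_1+O(t^{-c}),$$

*where $c>0$ depends on $\varepsilon$. For $t\ge n^{2+\varepsilon}$ the same holds uniformly in $L$.*

Thus two circuits with the same few-qubit features give nearly the same $F_t$, and the exponent in Theorem 1 is optimal.

The statement concerns exact integer counts, and it fails for general quantum circuits. For example, the uniform law on all strings and the uniform law on even-parity strings have the same proper marginals, but the parity of the total count distinguishes them for every $t$. In a seed circuit, the last two rotations give each qubit a hidden random measurement axis. We show that averaging over this axis makes a given shot affect a given count with weight about $1/t$. Once $t\gg n$, a shot almost never affects many counts together.

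## IV. Classical Simulation of CZ Seeds

Now let each $D_l$ consist of CZ gates on the edges of a graph. Call the record *simulable* if, given the graphs, it can be sampled classically to total variation distance $\delta$ in time $\mathrm{poly}(n,L,\log\delta^{-1})$.

**Theorem 3.** *For every $\tau^2>0$ the following hold.*

*(a) The two-shot record is simulable, for arbitrary graphs and depth.*

*(b) If the three-shot record is simulable for some fixed $L\ge1$, the polynomial hierarchy collapses to its third level. For four shots, the same holds at any efficiently computable depth $1\le L\le\mathrm{poly}(n)$.*

For three shots, the one- and two-qubit $Z$ estimates determine the record up to the order of the shots. Indeed, $\hat Z_j$ gives the majority value at $j$ and shows whether it is unanimous, and two non-unanimous qubits have the same dissenting shot exactly when $|\widehat{Z_jZ_k}|=1$. The three-shot result therefore applies to two-local features.

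### A. Two Shots

*Proof of Theorem 3(a).* Regard the two copies of qubit $j$ as one site. By (1), measuring every $Z_j\otimes Z_j$ just before $D_l$ leaves the averaged state unchanged. Later angles are independent of earlier ones, so we may insert these measurements in all layers without changing the law of the record.

Let the outcomes be $(-1)^{h_j}$. Write $D_l|z\rangle=(-1)^{q(z)}|z\rangle$, and let $A$ be the adjacency matrix of the graph. On the measured subspace, $D_l\otimes D_l$ applies the phase

$$(-1)^{q(z)+q(z+h)}=(-1)^{q(h)}(-1)^{z\cdot Ah}.$$

Up to a sign, this is a product of $Z$ gates, so the sites never become entangled. We draw the angles and simulate the modified circuit with one four-dimensional vector per site. Working with $\mathrm{poly}(n,L,\log\delta^{-1})$ bits gives the required accuracy. ∎

### B. Three Shots

Three copies of a qubit support the anticommuting operators

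$$\bar Z=Z\otimes Z\otimes I,\qquad \bar X=X\otimes I\otimes X. \tag{2}$$

They define a virtual qubit that is measured by comparing shots. Appendix C shows that postselecting on a two-against-one outcome can produce $\langle\bar X\rangle+\langle\bar Z\rangle>1$ at every variance. Such a virtual qubit can be distilled into a magic state, even though the copies never interact.

## V. Conclusions and further directions

The number of shots per seed controls the complexity of a quantum generator as well as its precision. In particular, an efficient algorithm for the local features does not by itself simulate the generator.

Our hardness results use designed entanglers. Those of Theorem 1 are many-body phases, and Theorem 3(b) concerns high-precision sampling for worst-case graphs. For the Erdős–Rényi graphs of [1] we have shown that two shots are easy, and the typical complexity of more shots remains open. The factoring result is about algorithms given the circuit, and does not exclude a sampler that is told the factors. It would also be interesting to extend Theorem 2 to multi-qubit features, and to close its gap between $n$ and $n^2$ at large depth.

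## Appendix A: Blocks as Logical Qubits

For a given qubit, write $\beta=\gamma_{L+1,j}$ and $\chi=\gamma_{L+2,j}$. The last two rotations and the readout together measure along the axis

$$u=(-\sin\chi,\ \cos\chi\sin\beta,\ \cos\chi\cos\beta). \tag{A1}$$

In our constructions $D_l=I$ for $l<L$, so the first $L$ rotations merge into one angle $\alpha\sim\mathcal N(0,L\tau^2)$. The state $Z^wR_X(\alpha)|0\rangle$ then gives outcome $0$ with probability

$$p_w=\tfrac12\big[1+\cos\chi\cos(\beta+(-1)^w\alpha)\big].$$

The map $\alpha\mapsto-\alpha$ exchanges $p_0$ and $p_1$. The number
$$\Gamma=\mathbb E(p_0-p_1)^2=\mathbb E[\cos^2\chi\sin^2\alpha\sin^2\beta]$$
has a positive lower bound independent of $L$.

Divide the qubits into $M$ blocks of size $m$ and a set of *bare* qubits. Let $D_L$ have phase $\tilde D(x,z)$, where $x_i$ is the parity of block $i$ and $z$ lists the bare bits. The *logical circuit* replaces each block by one qubit prepared in $|+\rangle$, applies $\tilde D$, and measures these qubits in the $X$ basis with outcome $w\in\{0,1\}^M$. Bare qubits keep their random rotations.

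**Lemma A.1.** *Up to total variation distance $tMe^{-\Gamma m/2}$, the record is generated as follows. Draw the angles. In each shot, run the logical circuit to obtain $w$ and the bare outcomes. Then let each qubit of block $i$ independently return $0$ with its own probability $p_{w_i}$.*

*Proof.* Fourier expansion gives $D_L=\sum_wZ^w\otimes K_w$, where $Z^w$ applies $Z$ throughout each block with $w_i=1$, and
$$K_w=2^{-M}\sum_x(-1)^{w\cdot x}\tilde D(x,\cdot).$$
These are the Kraus operators of the logical measurement. The final state is therefore $\sum_w|\phi_w\rangle|k_w\rangle$, where $\phi_w$ is a product state of the blocks and $\sum_w\|k_w\|^2=1$. The procedure in the lemma samples the diagonal terms of its Born distribution.

Let $b_i$ be the product over block $i$ of
$$\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\le1-\tfrac12(p_0-p_1)^2.$$
By Cauchy–Schwarz, the cross terms have total $\ell_1$ norm at most

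$$\sum_{w\ne w'}\|k_w\|\|k_{w'}\|\prod_{i:\,w_i\ne w_i'}b_i\le\prod_i(1+b_i)-1. \tag{A2}$$

The $b_i$ are independent with $\mathbb Eb_i\le e^{-\Gamma m/2}$. We may assume $Me^{-\Gamma m/2}\le1$, in which case the mean of (A2) is at most $2Me^{-\Gamma m/2}$. Summing over shots finishes the proof. ∎

*Proof of Theorem 1.* We use Kitaev's order-finding algorithm [12] in the following form. It prepares $\mathrm{poly}(\ell)$ controls in $|+\rangle$ and computes a polynomial-time function $f$ of them into a second register. It then applies the phase gate $S$ to a fixed subset of the controls and measures all controls in the $X$ basis. For a random base modulo $N$, classical postprocessing finds a factor with probability $\Omega(1)$.

Up to Hadamards on the second register, computing $f(v)$ is the same as applying $(-1)^{v'\cdot f(v)}$ to further $|+\rangle$ qubits. The algorithm thus needs one sample from $|\hat\Phi|^2$, where $\Phi:\{0,1\}^{M_0}\to\{\pm1,\pm i\}$ is efficiently computable and $M_0=\mathrm{poly}(\ell)$.

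A *module* of order $k$ has logical variables $\xi,\xi'\in\{0,1\}^k$ and $x_0,\dots,x_\ell,e_1,\dots,e_\ell\in\{0,1\}^{M_0}$. Its phase is

$$(-1)^{\xi\cdot\xi'}\Big[\Phi(x_0)(-1)^{\sum_ie_i\cdot(x_0+x_i)}\Big]^{\mathbf 1[\xi=0]}.$$

In the amplitude of an outcome $w$, the sum over $\xi'$ forces $\xi=w_{\xi'}$. Hence $w_\xi$ and $w_{\xi'}$ are uniform, and there are two cases.

- If $w_{\xi'}\ne0$, the shot is *idle* and all remaining outcomes are zero.
- If $w_{\xi'}=0$, the shot is *active*. Summing over the $e_i$ leaves an amplitude proportional to $\pm\hat\Phi(w_{x_0}+\dots+w_{x_\ell})$. The remaining outcomes are uniform subject to this sum having law $|\hat\Phi|^2$. In particular, any $\ell$ of their bits are uniform.

Take $\ell$ modules of each order $1\le k\le\lceil\log_2n\rceil$, with independent random bases. Then $M\le\mathrm{poly}(\ell)\log^2n$. Choose $n$ to be a large enough power of $\ell$ that $m=\lfloor n/M\rfloor\ge\ell^2n^{1-\varepsilon}$. The entangler acts trivially on leftover qubits.

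*(a)* We work in the model of Lemma A.1, and use the modules of order $k=\lceil\log_2t\rceil$. Each has exactly one active shot with probability $t2^{-k}(1-2^{-k})^{t-1}\ge1/(2e)$.

Condition on the logical outcomes of such a module, which are independent of the angles. In the block of an $x$ variable, the events $\hat Z_j=1$ are independent. Their probability is $\pi_0=\mathbb Ep_0^t$ or $\pi_1=\mathbb Ep_0^{t-1}p_1$, according to that variable's outcome in the active shot.

The pair $(\chi,\alpha+\beta)$ has bounded density modulo $2\pi$, and $p_0$ attains $1$ at two nondegenerate maxima. So $\pi_0\le C/t$. By symmetry,

$$\pi_0-\pi_1=\tfrac12\mathbb E\big[(p_0^{t-1}-p_1^{t-1})(p_0-p_1)\big],$$

and the integrand is nonnegative. Consider the event that $|\chi|,|\alpha+\beta|\le1/(2\sqrt t)$ and $\beta\in[1.2,1.5]$. It has probability at least $c/t$, and on it $p_0\ge1-1/(8t)$ and $p_1\le1/2$. Thus $\pi_0-\pi_1\ge c/t$ for $t\ge2$.

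By a Chernoff bound, the fraction of qubits with $\hat Z_j=1$ identifies the active outcome, except with probability $2e^{-cm/t}\le2e^{-c\ell^2}$. The decision threshold is found by numerical integration. We decode all $\ell$ modules in this way, add the shares, and test the resulting candidate factors by division. Each module independently succeeds with constant probability, which proves (a).

*(b)* Trace out the complement of $S$ in $\sum_wK_w|\phi_w\rangle$, where the $K_w$ are now scalars, and let $\tilde\rho_S$ be the sum of the diagonal terms. For all $|S|\le\ell$ at once, the cross terms are bounded in trace norm by (A2) with

$$b_i=\max_{|S|\le\ell}\ \prod_{j\in\text{block }i,\ j\notin S}|\cos\alpha_j|.$$

Here $\mathbb Eb_i\le m^\ell(\mathbb E|\cos\alpha|)^{m-\ell}=e^{-\Omega(m)}$, which gives the error bound.

The state $\tilde\rho_S$ is a mixture of product states and involves at most $\ell$ bits of $w$. It is therefore unchanged if the $x$ and $e$ outcomes of active modules are made fully uniform, and so it does not depend on $\Phi$. After this change, each module's law is a signed combination of three product laws. Pauli expectations can then be evaluated module by module.

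*(c)* Replace every $\Phi$ by $1$. By (b) and Theorem 2, this changes $F_t$ by $n^{-\Omega(1)}$. The new logical outcomes are easy to sample, so Lemma A.1 supplies a classical sampler. ∎

## Appendix B: Counting along Hidden Axes

In this appendix we prove Theorem 2, assuming throughout that $t$ is large. Call the $t$ copies of one qubit a *column*. The estimate $\hat Z_j$ is equivalent to the component $\mu$ of the column's collective spin along the axis (A1). Let $\Pi_{J,\mu}(u)$ project onto total spin $J$ and component $\mu$ along $u$.

Put $d(u)=\sqrt{1-u_x^2}$. The map (A1) from the torus to the sphere is two-to-one with Jacobian $d$, and wrapped Gaussian densities are smooth and positive. The density $g$ of $u$ therefore satisfies

$$g\le C/d,\qquad|\nabla g|\le Cg/d. \tag{B1}$$

For a large parameter $\Lambda$, set $p=J+1-\mu$, $q=J+1+\mu$ and

$$\delta=\frac1{d\sqrt{pq}}+\frac1p+\frac1q,\qquad\psi=\min(1,\Lambda\delta),\qquad\varphi=1-\psi.$$

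We modify the measurement of each column by also measuring $J$, and aborting with probability $\psi(u,J,\mu)$. The outcomes that survive have effects

$$M^{(t)}_\mu=\int g(u)\sum_J\varphi(u,J,\mu)\,\Pi_{J,\mu}(u)\,du.$$

The next two lemmas show that this measurement depends weakly on each shot, and that it seldom aborts.

**Lemma B.1.** *Single out one qubit of the column. There are Hermitian operators $\Delta_\mu$ and positive operators $B_\mu$ such that*

$$M^{(t)}_{\mu+1/2}=M^{(t-1)}_\mu\otimes I+\Delta_\mu,\qquad\pm\Delta_\mu\le B_\mu\otimes I,$$
$$\sum_\mu M^{(t-1)}_\mu+\frac\Lambda C\sum_\mu B_\mu\le I.$$

*Proof.* Changing the positive integers $p,q$ by at most one changes $\delta$ by a factor of at most two, and by an amount at most $C\delta^2$. If $\delta\ge2/\Lambda$, both values of $\varphi$ vanish. Otherwise they differ by at most $C\Lambda\delta^2$. In either case,

$$\psi'\le2\psi,\qquad|\varphi'-\varphi|\le C\psi/\Lambda. \tag{B2}$$

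From now on $J$ and $\Pi$ refer to the other $t-1$ qubits. Let $P_\pm(u)$ be the projectors along $\pm u$ for the chosen qubit. The range of
$$\Pi_{J,\mu}\otimes P_++\Pi_{J,\mu+1}\otimes P_-$$
is invariant under the total spin of the column, which takes the values $J\pm\frac12$ there. By (B2), the column's acceptance operator on this range is the scalar $\varphi(u,J,\mu)$, up to an error of norm $C\psi/\Lambda$. Only $-J\le\mu<J$ contributes, because $\varphi$ vanishes at extreme spin components. Summing over these $J$, define

$$B_\mu=\frac C\Lambda\int g\sum_J\psi(u,J,\mu)\,(\Pi_{J,\mu}+\Pi_{J,\mu+1})\,du.$$

Up to an error dominated by an operator of this form,

$$\Delta_\mu=\sum_J\int(\Pi_{J,\mu+1}-\Pi_{J,\mu})\otimes G\,du,\qquad G=g\,\varphi(u,J,\mu)\,P_-. \tag{B3}$$

Let $Q(u)=\sum_{\mu'\le\mu}\Pi_{J,\mu'}(u)$ and $a=(J-\mu)(J+\mu+1)\ge pq/2$. Rotating $u$ conjugates $Q$, and at $u=\hat z$ we have $[J_+,Q]=\sqrt a\,|\mu+1\rangle\langle\mu|$. For the spherical Laplacian and any unit tangent vector $e$, this gives

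$$\nabla^2Q=-\sum_i[J_i,[J_i,Q]]=a(\Pi_{J,\mu+1}-\Pi_{J,\mu}),$$
$$\pm\partial_eQ\le\tfrac12\sqrt a\,(\Pi_{J,\mu}+\Pi_{J,\mu+1}).$$

The function $G$ vanishes near $d=0$ and is Lipschitz. Integration by parts turns each term of (B3) into $-a^{-1}\int\sum_e\partial_eQ\otimes\partial_eG$, where $e$ runs over an orthonormal tangent frame.

Where $\varphi>0$, we have $|\nabla\varphi|\le\Lambda/(d^2\sqrt{pq})\le1/d$, so $\|\partial_eG\|\le Cg/d$ by (B1). On the same set, $1/(d\sqrt a)\le\sqrt2\,\psi/\Lambda$. Elsewhere $\partial_eG=0$ almost everywhere. Hence (B3) is also dominated by $B_\mu\otimes I$, after enlarging the constant.

Finally, (B2) gives
$$\sum_\mu B_\mu\le\frac C\Lambda\int g\sum_{J,\mu}\psi\,\Pi_{J,\mu}\,du=\frac C\Lambda\Big(I-\sum_\mu M_\mu^{(t-1)}\Big).\qquad∎$$

**Lemma B.2.** *Let $\eta=t^{-1/2}$. On $t$ copies of a qubit with Bloch vector $b$, the abort probability is at most*
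$$\frac{C\Lambda\log^Ct}{t\,(|b_z|+\eta)}.$$

*Proof.* Fix $u$, and put $R^2=pq=(J+1)^2-\mu^2$ and $b_\perp=|b\times u|$. We first claim that

$$\Pr[R\le\lambda]\le2\lambda^2/t,\qquad\Pr[R\le tb_\perp/16]\le Ce^{-ctb_\perp^2}. \tag{B4}$$

For the first bound, condition on $\mu$. By symmetry take $\mu\ge0$, and put $k=t/2-\mu$. In the $u$ basis the conditional state is supported on strings of weight $k$, with entries proportional to $x^{k-|y\cap y'|}$ for some $x\in[0,1]$. Since $J_-^iJ_+^i/i!^2$ has entries $\binom{|y\cap y'|}{k-i}$, this matrix equals
$$\sum_ix^i(1-x)^{k-i}J_-^iJ_+^i/i!^2.$$
Its eigenvalue is nondecreasing in $J$. So $\Pr[J<J_0\mid\mu]$ is at most the corresponding fraction of dimensions,

$$1-\frac{\binom t{t/2+J_0}}{\binom t{t/2+\mu}}\le\sum_{i=\mu}^{J_0-1}\frac{2i+1}{t/2+i+1}\le\frac{2(J_0^2-\mu^2)}t.$$

Take $J_0-1$ to be the largest spin with $R\le\lambda$ to obtain the first bound.

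For the second, let $e\perp u$ point along the transverse part of $b$. Let $P$ project onto $R\le\lambda:=tb_\perp/16$, and let $P'$ project onto $J_e\ge4\lambda$. We have $J_e^2\le R^2$, and one application of $J_e$ changes $R^2$ by at most $t$. Therefore $\|J_e^kP\|\le(\lambda^2+kt)^{k/2}$. Choosing $k=\lfloor\lambda^2/t\rfloor$ gives $\|P'P\|\le2^{-k}$. The mean of $J_e$ is $8\lambda$, so Hoeffding's inequality gives $\langle I-P'\rangle\le e^{-tb_\perp^2/8}$. Thus $\langle P\rangle\le2\cdot4^{-k}+2e^{-tb_\perp^2/8}$, proving (B4).

Put $\kappa=b_\perp+\eta$. Since $R\ge1$, the first bound implies $\mathbb ER^{-2}\le C\log t/t$. Use this when $tb_\perp^2\le C\log t$, and the second bound otherwise. In both cases,
$$\mathbb ER^{-2}\le C\log^2t/(t\kappa)^2.$$
Moreover $\delta\le3/(dR)+2|\mu|/R^2$, and $|\mu|\le t|b|+\sqrt t\log t$ except with probability $O(t^{-2})$. Consequently

$$\mathbb E[\psi\mid u]\le\frac{C\Lambda\log^Ct}t\Big(\frac1{d\kappa}+\frac{|b|}{\kappa^2}\Big).$$

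It remains to integrate against $g\le C/d$. The region $d<1/t$ has probability $O(1/t)$, and there we use $\psi\le1$. Since $|u_z|\le d$, we have $|b_z|+\eta\le\kappa+|b|d$, and so

$$\frac1d\Big(\frac1{d\kappa}+\frac{|b|}{\kappa^2}\Big)=\frac{\kappa+|b|d}{d^2\kappa^2}\le\frac2{|b_z|+\eta}\Big(\frac1{d^2}+\frac{|b|^2}{\kappa^2}\Big).$$

If $\theta$ is the angle between $u$ and $b$, then $|b|/\kappa\le1/(\sin\theta+\eta)$. Both terms in the last bracket therefore integrate to $O(\log t)$ over $d\ge1/t$. ∎

*Proof of Theorem 2.* Condition on $\gamma_1,\dots,\gamma_L$, and let $\sigma,\sigma'$ be the two states after layer $L$. In the modified experiment, replace the copies of $\sigma$ by $\sigma'$ one at a time. At a given step, let $\omega$ be the state of the other $t-1$ copies.

Expand the product of the $n$ column effects by Lemma B.1, and let $S$ be the set of columns in which $\Delta$ is chosen. This term sees only the marginal on $S$ of the replaced copy. Inequalities of the form $\pm\Delta\le B$ are preserved by tensor products. The term's $\ell_1$ norm over outcomes is thus at most $\|\sigma_S-\sigma'_S\|_1\,w_S$, where

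$$w_S=\mathrm{Tr}\Big[\omega\bigotimes_{j\in S}\Big(\sum_\mu B_\mu\Big)\bigotimes_{j\notin S}\Big(\sum_\mu M^{(t-1)}_\mu\Big)\Big].$$

Lemma B.1 gives $\sum_S(\Lambda/C)^{|S|}w_S\le1$. For $\Lambda\ge C$, each replacement therefore costs at most

$$\max_{|S|\le r}\|\sigma_S-\sigma_S'\|_1+2(C/\Lambda)^{r+1}. \tag{B5}$$

Aborts need to be counted only for the two original experiments. Let $z_l$ be the expectation of $Z_j$ after layer $l$. As $D_l$ commutes with $Z_j$, we have $z_l=A\cos(\gamma_{l,j}-\phi)$, where $A\ge|z_{l-1}|$ and $\phi$ depend only on earlier layers. Hence $\mathbb E|z_L|^{-a}\le(C/(1-a))^L$ for $0<a<1$. Taking $a=1-1/\log t$ yields

$$\mathbb E\frac1{|z_L|+\eta}\le\min\big\{(C\log t)^L,\ \sqrt t\big\}.$$

Choose $\Lambda=t^{\varepsilon/8}$. We have $n\le t^{1-\varepsilon/2}$ in the fixed-depth case, and $n\le t^{1/2-\varepsilon/6}$ in the general case. By Lemma B.2, in either case the probability that some column aborts is $O(t^{-c})$. The second term of (B5), summed over the $t$ replacements, is $O(1/t)$. The final rotations preserve distances between marginals, so averaging over the angles completes the proof. ∎

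## Appendix C: Magic States from Three Shots

A *CSS circuit* consists of CNOT and Pauli gates, with preparations and measurements in the $X$ and $Z$ bases. Write $\rho_x=(I+xX+xZ)/2$. We need the following variant of the universality results in [13–15].

**Lemma C.1.** *Fix $x_0>1/2$. Polynomial-size CSS circuits with classical coins, classical processing, postselection and copies of any $\rho_x$ with $x\ge x_0$ decide every language in $\mathsf{PostBQP}$. The postselection probability is at least $2^{-\mathrm{poly}}$.*

*Proof.* Adaptivity is free: guess all measurement outcomes uniformly in advance, and postselect on the guesses being correct.

Projecting seven copies of $\rho_x$ onto the Steane code and decoding is a CSS operation. It produces $\rho_{x'}$ with [13]

$$x'=\frac{7x^3+8x^7}{1+14x^4},\qquad x'-x=\frac{x(1-x^2)(1-2x^2)(4x^2-1)}{1+14x^4}.$$

Thus $x$ increases to $1/\sqrt2$. A constant number of rounds approximates $|H\rangle\propto|0\rangle+\tan(\pi/8)|1\rangle$ to any constant accuracy, uniformly in $x\ge x_0$.

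Next we prepare $|G\rangle=\mathrm{CZ}|{+}{+}\rangle$, first assuming exact copies of $|H\rangle$. Call $\lambda$ *available* if $|0\rangle+\lambda|1\rangle$ can be prepared. Applying CNOTs into this state and postselecting it on $0$ multiplies amplitudes by $\lambda$ raised to any chosen parity. Available numbers are closed under products, negation and inversion. They are also closed under $\lambda\mapsto2\lambda/(1+\lambda^2)$, by a CNOT between two copies with the control postselected on $|+\rangle$.

Starting from $\tan(\pi/8)$, we obtain $\sqrt2$, then $2\sqrt2/3$, and then $-1/3$. For bits $a,b,e$, the identities

$$2^{ea}=\sqrt2^{\,e+a-(e\oplus a)},\qquad\sqrt2^{\,a+b+(a\oplus b)}\sum_{e=0}^1(-\tfrac13)^e2^{ea+eb}=\tfrac23(-1)^{ab}$$

give a fixed postselected CSS circuit for $|G\rangle$. By continuity, approximate inputs give $|G\rangle$ with arbitrarily small constant infidelity $\epsilon$.

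Twirling by the stabilizers of $|G\rangle$ turns this error into a random Pauli on the second qubit. Take seven pairs, project both halves onto the Steane code, and decode. Since $|G\rangle$ is a Bell pair up to a Hadamard, which is transversal for this code, perfect inputs return $|G\rangle$. Errors of weight one or two are rejected, so the new infidelity is at most $35\epsilon^3/(1-\epsilon)^7$. Iterating reaches infidelity $2^{-s}$ at cost $\mathrm{poly}(s)$.

CNOTs from two wires into $|G\rangle$, postselected on $00$, implement CZ. A CZ onto a fresh $|+\rangle$, followed by an $X$ measurement of the input, implements $H$ up to a Pauli. To obtain $S$, keep one maximally mixed ancilla and apply controlled-$XZ$ gates to it. In the ancilla's $Y$ eigenbasis, these gates all act as $S$ or all act as $S^\dagger$. We therefore run any Clifford circuit or its complex conjugate, and on real inputs the two have the same outcome law.

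Clifford operations and copies of $|H\rangle$ with infidelity below $0.14$ implement $T$ gates to error $2^{-s}$ at cost $\mathrm{poly}(s)$ [14]. Choose this error to be negligible compared with the postselection probability of the $\mathsf{PostBQP}$ circuit. Then choose the error of $|G\rangle$ to be negligible compared with that of the resulting protocol. Each of the polynomially many added postselections succeeds with constant probability. ∎

*Proof of Theorem 3(b).* We run the circuits of Lemma C.1 on the virtual qubits (2).

*Step 1: reading differences.* Take a graph on logical and bare vertices, and replace each logical vertex by a block. An edge phase such as $(-1)^{x_ix_{i'}}$ becomes a complete bipartite set of CZ gates, so $D_L$ is a CZ layer.

In the model of Lemma A.1, two shots disagree at a qubit of block $i$ with probability $2\mathbb E[p_0(1-p_0)]$ if their values of $w_i$ agree. Otherwise the probability is larger by exactly $\Gamma$. By Hoeffding's inequality, the record reveals all differences $w^s+w^{s'}$ with error $O(Me^{-cm})$, uniformly in $L$.

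*Step 2: running circuits.* Join each bare vertex to its own logical vertex. Bare outcome $y$ leaves that logical qubit in the unnormalized state $Hv_y$, where

$$v_y(z)=\langle y|R_Y(\chi)R_X(\beta)|z\rangle\,\langle z|R_X(\alpha)|0\rangle.$$

Replacing each Hadamard by a new logical vertex [5], we can run any circuit of $H$ and CZ gates on the states $v_y$ and on $|+\rangle$ ancillas. Its $X$ and $Z$ measurement outcomes are fixed $\mathbb F_2$-linear functions of $w$. Step 1 therefore reveals their differences between shots.

A CNOT applied in all three shots acts as a CNOT on the virtual qubits. Preparing $|0\rangle$ or $|+\rangle$ in all shots prepares the corresponding virtual state. The outcomes of $\bar Z$ and $\bar X$ are differences between shots, and Pauli gates can be tracked classically. Hence every nonadaptive CSS circuit can be run on virtual qubits.

*Step 3: producing a magic state.* Put $\nu=u_z\cos\alpha$ and $\zeta=i(u_x+iu_y)\sin\alpha$. Direct calculation gives

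$$\|v_y\|^2=\tfrac12\big(1+(-1)^y\nu\big),\qquad v_y(0)\overline{v_y(1)}=\tfrac14(-1)^y\zeta. \tag{C1}$$

Postselecting a bare qubit on the outcomes $(0,0,1)$ leaves the three copies of its wire in the state
$$\Omega=\mathbb E\big[v_0v_0^\dagger\otimes v_0v_0^\dagger\otimes v_1v_1^\dagger\big].$$
For $z,z'\in\{0,1\}^3$, let $W(z,z')=\Omega(z,z')+\Omega(z+111,z'+111)$. By (C1),

$$W(z,z)=A:=\tfrac1{32}\mathbb E[|\zeta|^2(1-\nu)]\quad\text{if }z_1\ne z_2,$$
$$-W(z,z+101)=B:=\tfrac1{32}\mathbb E[|\zeta|^2(1+\nu)]\quad\text{if }z_1\ne z_3.$$

For $z_1=z_3$ the entry $W(z,z+101)$ is real, because $\mathrm{Im}\,\zeta^2$ is odd in $\beta$.

If $\theta$ is a nondegenerate centred Gaussian and $a=\mathbb E\cos\theta$, then $\mathbb E\cos^3\theta=(3a+a^9)/4\in(0,a)$. Therefore

$$B-A=\tfrac1{16}\,\mathbb E[\cos\alpha-\cos^3\alpha]\;\mathbb E[u_z-u_z^3]>0.$$

Choose an even constant $k$ with $B^k\ge4A^k$, and take $k$ such wires. Apply CNOTs from the first to the others, measure the others in the $Z$ basis, and postselect on the three shots agreeing. The remaining state has entries $\Omega_k(z,z')=\Omega(z,z')W(z,z')^{k-1}$. Pairing $z$ with $z+111$ gives

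$$\mathrm{Tr}[\Omega_k(I-\bar Z)]=4A^k,\qquad\mathrm{Tr}[\Omega_k\bar X]=\tfrac12\sum_zW(z,z+101)^k\ge2B^k.$$

So the preparation succeeds with constant probability. Since $\mathrm{Tr}\,\Omega_k\le1$, its virtual qubit satisfies $\langle\bar X\rangle+\langle\bar Z\rangle\ge1+B^k$.

Using the outcomes $(0,1,0)$ instead, and ending with a Hadamard, has the same success probability. This variant exchanges $\langle\bar X\rangle$ and $\langle\bar Z\rangle$, and reverses the third Bloch component $\langle Y\otimes Z\otimes X\rangle$. Choosing between the two by a fair coin prepares $\rho_x$ with $x\ge(1+B^k)/2$.

With four shots, also postselect the fourth bare outcome on $0$, and ignore that shot's logical outcomes. This multiplies the integrand of $\Omega$ by $(1+\nu)/2$. Now
$$B-A=\tfrac1{32}\mathbb E[|\zeta|^2(\nu+\nu^2)]\ge\tfrac1{32}\mathbb E[|\zeta|^2\nu^2].$$
The right side is bounded below independently of $L$, because $\mathbb E[\sin^2\alpha\cos^2\alpha]=(1-e^{-8L\tau^2})/8$. The same $k$ and $x_0$ then work at every depth.

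*Step 4: the collapse.* Given a $\mathsf{PostBQP}$ instance, toss the coins of Lemma C.1 and Step 3, build the graph, and call the assumed sampler. The postselection event has probability at least $2^{-\mathrm{poly}}$. Polynomial values of $m$ and $\log\delta^{-1}$ make the decoding and sampling errors negligible in comparison. Thus $\mathsf{PostBQP}\subseteq\mathsf{PostBPP}$. Since $\mathsf{PostBQP}=\mathsf{PP}$ [16], the polynomial hierarchy collapses to its third level [5]. ∎
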